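# Reverse Renaming: A Short Proof that Mini-Bucket Elimination is Node Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi, Chavira and Darwiche showed that any run of mini-bucket elimination amounts to exact inference, at the same cost, in a Bayesian network with split nodes. We give a simpler proof of their theorem, based on reading the run from its last iteration to its first. At each iteration, the eliminated variable receives a fresh name, and every other variable takes the name it already has in the iteration's output. This rule turns the run into exact variable elimination, and it turns the original tables into those of the split network. The proof is self-contained and covers arbitrary runs, evidence, and the priors of clone variables.

## 1 INTRODUCTION

Exact inference in Bayesian networks is NP-hard, and variable elimination (Zhang & Poole, 1996; Dechter, 1996) may need factors that are too large to store. The *mini-bucket* method (Dechter & Rish, 2003) keeps factors small by eliminating a variable from only some of them at a time, and returns an upper bound. Choi, Chavira and Darwiche (2007) identified what this bound computes. From any run, they construct a network with *split nodes* on which exact elimination gives the same answer, up to a known constant, at the same cost.

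Their proof builds the split network first and then compares two executions by forward induction. At each iteration, it must verify that the executions select the same factors, and that these factors agree on the copy of every surviving variable. Both checks reason about the execution trace, and the second looks ahead to the iteration at which the variable will be eliminated.

In this paper, we avoid the comparison by renaming a single execution in reverse. This simplifies the argument in three ways. First, factors that are multiplied together agree on their variables by definition, since they all take their names from the same output factor. Second, every elimination is exact, because its variable has a name that no later iteration uses. Third, the execution trace plays no part in proving exactness. We consult it once, to recognize our network as the one named in the theorem.

Section 2 fixes the inference task and discusses earlier work. Sections 3 and 4 recall node splitting and mini-buckets, and state the theorem. Section 5 presents the renaming rule, and Section 6 concludes. The Appendix contains the proofs.

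## 2 MOST PROBABLE EXPLANATION

Consider a Bayesian network $N$ over finite-valued variables, with distribution $Pr$ and a conditional probability table (CPT) $\Theta_Y$ for each variable $Y$. Write $\mathbf{x} \sim \mathbf{e}$ when a complete instantiation $\mathbf{x}$ agrees with evidence $\mathbf{e}$. The probability of a most probable explanation (MPE) is

$$MPE_p(N,\mathbf{e}) \stackrel{def}{=} \max_{\mathbf{x}\sim\mathbf{e}} Pr(\mathbf{x}).$$

Copying variables is a well-established way to bound such quantities. Ramírez and Geffner (2007) use it to relax MinCostSAT, and it has become a standard interpretation of mini-buckets (e.g., Liu & Ihler, 2011; Ihler, Flerova, Dechter, & Otten, 2012). For a single bucket, this interpretation is just the distributive law, and it is sometimes justified by applying that law repeatedly (e.g., Ahn, Chertkov, Shin, & Weller, 2018). A complete argument must also carry each split back, through intermediate factors, to the original tables. Choi et al. (2007) do so with execution traces. For a related algorithm, Ahn, Chertkov, Weller and Shin (2018) attach a submodel to each intermediate factor and rewrite it at each split. Both constructions proceed forwards.

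Our rule is borrowed from logic, where one routinely gives distinct names to the bound variables of a term (e.g., Barendregt, 1984). Exact variable elimination has also been studied as term rewriting (Ehrhard, Faggian, & Pagani, 2025). Neither the theorem nor the device of renaming is ours. Our contribution is the proof that results from combining them, which we have not seen elsewhere.

## 3 SPLITTING NODES

The definitions in this section and the next are those of Choi et al. (2007).

**Definition 1** *To split a node $X$ according to a set $\mathbf{Z}$ of its children, add a root $\hat{X}$ with the same values as $X$ and a uniform prior, and substitute $\hat{X}$ for $X$ in the CPTs of $\mathbf{Z}$. The node $\hat{X}$ is called a clone of $X$.*

Suppose a sequence of splits turns $N$ into a network $N'$, with distribution $Pr'$ and set of clones $\mathbf{C}$. We write $\overrightarrow{\mathbf{e}}$ for the evidence that gives each clone of an observed variable the observed value. We also put

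$$\beta = \prod_{C\in\mathbf{C}} |C|,$$

where $|C|$ is the number of values of $C$. The clone priors thus contribute exactly $1/\beta$ to the probability of each complete instantiation of $N'$.

## 4 MINI-BUCKET ELIMINATION

A *factor* is a nonnegative table over a set of variables, which it is said to *mention*. Factors of different origin count as distinct, even when their entries coincide. Evidence is incorporated into a CPT by setting to zero the entries that disagree with it.[^1]

---

**Algorithm 1** MBE($N,\mathbf{e}$)

1. Start with a pool consisting of the CPTs of $N$, incorporating $\mathbf{e}$.
2. For $i=1,2,\ldots$, as long as the pool mentions a variable:
   - choose a variable $X_i$ and a nonempty set $\mathcal{S}_i$ of pool factors, each mentioning $X_i$;
   - replace these factors by $f_i=\max_{X_i}\prod_{f\in\mathcal{S}_i} f$.
3. Return the product of the pool.

---

The output $f_i$ mentions every variable of $\mathcal{S}_i$ except $X_i$. The choices in Step 2 are arbitrary, so a variable may be chosen many times, and not necessarily in consecutive iterations. A run is one of *variable elimination* (VE) if each $\mathcal{S}_i$ contains **all** pool factors that mention $X_i$.

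**Definition 2** *The subtrace $\mathcal{T}_i$ is the smallest set of iterations that contains $i$, and that contains $j$ whenever $f_j$ mentions $X_i$ and lies in $\mathcal{S}_k$ for some $k\in\mathcal{T}_i$. The basis $\mathbf{B}_i$ is the set of variables whose CPTs mention $X_i$ and lie in $\mathcal{S}_j$ for some $j\in\mathcal{T}_i$.*

In words, we walk back from iteration $i$ along factors that mention $X_i$, and record the CPTs we reach. The bases determine a split network and a variable order.

---

**Algorithm 2** SPLIT-MBE($N,\mathbf{e}$)

1. Start with $N'=N$.
2. For each iteration $i$ of the given run of MBE($N,\mathbf{e}$):
   - if $X_i\in\mathbf{B}_i$, set $\pi'(i)=X_i$;
   - otherwise, split $X_i$ in $N'$ according to $\mathbf{B}_i$, and let $\pi'(i)$ be the new clone.
3. Return $N'$ and $\pi'$.

---

The result we prove is Theorem 2 of Choi et al. (2007).

**Theorem 1** *Fix any run of* MBE($N,\mathbf{e}$), *and let* SPLIT-MBE($N,\mathbf{e}$) *return $N'$ and $\pi'$. Then*

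$$\mathrm{MBE}(N,\mathbf{e})=\beta\, MPE_p(N',\mathbf{e},\overrightarrow{\mathbf{e}}).$$

*Furthermore,* VE *on $N'$ in the order $\pi'$ has the same time and space complexity as the given run.*

## 5 RENAMING IN REVERSE

Consider a run with $m$ iterations. Take distinct new variables $V_1,\ldots,V_m$, where $V_i$ is a *copy* of $X_i$, having the same values.

**Definition 3** *The reverse renaming of the run visits $i=m,\ldots,1$ in turn, and renames the variables in the factors of $\mathcal{S}_i$ as follows:*

- *$X_i$ gets the name $V_i$;*
- *every other variable gets the name it has in $f_i$.*

The second clause is well defined: if $f_i$ mentions any variable, then it lies in exactly one $\mathcal{S}_k$ with $k>i$, and has already been renamed. Each variable is always renamed to one of its own copies. Distinct variables therefore keep distinct names, and every table keeps its dimensions and entries.

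For example, take the run in Figure 3 of Choi et al. (2007), and write $A_1,A_2,B_3,\ldots$ for $V_1,V_2,V_3,\ldots$. The last column below is filled in from the bottom up.

| $i$ | $X_i$ | $\mathcal{S}_i$ | output | $\mathcal{S}_i$ renamed |
|---|---|---|---|---|
| 1 | $A$ | $\Theta_A(A),\ \Theta_C(A,B,C)$ | $f_1(B,C)$ | $\Theta_A(A_1),\ \Theta_C(A_1,B_3,C_5)$ |
| 2 | $A$ | $\Theta_D(A,C,D)$ | $f_2(C,D)$ | $\Theta_D(A_2,C_4,D_6)$ |
| 3 | $B$ | $\Theta_B(B),\ f_1(B,C)$ | $f_3(C)$ | $\Theta_B(B_3),\ f_1(B_3,C_5)$ |
| 4 | $C$ | $\Theta_E(C,E),\ f_2(C,D)$ | $f_4(D,E)$ | $\Theta_E(C_4,E_7),\ f_2(C_4,D_6)$ |
| 5 | $C$ | $f_3(C)$ | $f_5$ | $f_3(C_5)$ |
| 6 | $D$ | $f_4(D,E)$ | $f_6(E)$ | $f_4(D_6,E_7)$ |
| 7 | $E$ | $f_6(E)$ | $f_7$ | $f_6(E_7)$ |

Read from the top down, that column is a run of VE. Its CPTs describe a split network in which $A_2$ is a clone with child $D$, and $C_4$ is a clone with children $D$ and $E$. The same happens for every run.

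**Lemma 1** *After reverse renaming:*

*(a) the run is a run of* VE *on the renamed CPTs, in the order $V_1,\ldots,V_m$;*

*(b) the CPT of $Y$ mentions $V_i$ if and only if $Y\in\mathbf{B}_i$.*

Part (a) is the substance of Theorem 1, and part (b) matches our tables with those built by Algorithm 2. It then remains only to account for the clone priors.

## 6 CONCLUSION

Mini-bucket elimination is exact elimination in which some variable names have been reused. One backward pass separates the names and exposes the split network, which gives both claims of the theorem of Choi et al. (2007). The only algebraic property of maximization that the proof uses is the distributive law. It therefore applies unchanged when every maximization is replaced by a summation, in which case the run returns $\beta Pr'(\mathbf{e},\overrightarrow{\mathbf{e}})$. This is the extension to probability of evidence noted by those authors.

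## A PROOFS

**Proof of Lemma 1** (a) The factors of $\mathcal{S}_i$ and their output $f_i$ are renamed by the same one-to-one substitution, so $f_i=\max_{V_i}\prod_{f\in\mathcal{S}_i}f$ holds after renaming. The backward pass introduces $V_i$ at $\mathcal{S}_i$, so any other factor mentioning $V_i$ lies in some $\mathcal{S}_j$ with $j<i$. Such a factor has left the pool before iteration $i$. Hence $\mathcal{S}_i$ contains all pool factors that mention $V_i$.

(b) The variable $X_i$ is named $V_i$ in $\mathcal{S}_i$. For $j\neq i$, it is named $V_i$ in $\mathcal{S}_j$ exactly when $f_j$ mentions $X_i$ and lies in a set $\mathcal{S}_k$ where $X_i$ is named $V_i$. As $k>j$, this recursion determines all such $j$, and it is the recursion that defines $\mathcal{T}_i$. So a CPT receives the name $V_i$ exactly when it mentions $X_i$ and lies in some $\mathcal{S}_j$ with $j\in\mathcal{T}_i$. $\square$

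**Proof of Theorem 1** *The network.* Each occurrence of a variable $X$ in a CPT receives exactly one name. By Lemma 1(b), the bases $\mathbf{B}_i$ with $X_i=X$ therefore partition the set consisting of $X$ and its children. Algorithm 2 leaves $X$ in the CPTs of the one basis containing $X$, and gives each other basis its own clone. Thus $\pi'$ lists each variable of $N'$ once. Identifying $V_i$ with $\pi'(i)$, the renamed CPTs are exactly the CPTs of $N'$ other than the clone priors, incorporating $\mathbf{e},\overrightarrow{\mathbf{e}}$.

*The value.* An iteration of VE preserves the maximum of the product of the pool, since $\max_V (gh)=g\max_V h$ when $g\geq 0$ does not mention $V$. By Lemma 1(a), $\mathrm{MBE}(N,\mathbf{e})$ is then the maximum of the product of the renamed CPTs. Every $V_i$ occurs in one of these CPTs, as elimination creates no variables. At a complete instantiation $\mathbf{x}'$ of $N'$, the product is therefore zero unless $\mathbf{x}'\sim\mathbf{e},\overrightarrow{\mathbf{e}}$. In that case it is $Pr'(\mathbf{x}')$ with the clone priors omitted, namely $\beta Pr'(\mathbf{x}')$. Its maximum is $\beta\,MPE_p(N',\mathbf{e},\overrightarrow{\mathbf{e}})$.

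*The cost.* Add the clone priors to the initial pool of the renamed run. The prior of a clone $V_i$ mentions only $V_i$, so it waits until iteration $i$ and then joins $\mathcal{S}_i$ without adding a variable. Each iteration of VE on $N'$ thus forms a product and an output of the same dimensions as in the given run, using at most one extra factor. Storing the priors takes space linear in the size of $N$, since each clone occurs in another CPT, and the domain sizes $d_1,\ldots,d_r$ of a CPT's variables satisfy $\sum_j d_j\le r+\prod_j d_j$. Time and space therefore agree up to constant factors. $\square$

[^1]: One may instead fix the observed values and drop those variables from the tables. Observed variables are then never eliminated or split, $\overrightarrow{\mathbf{e}}$ is empty, and the same proof applies to the unobserved variables.
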